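# Locally generic infinite echo index under arbitrarily slow periodic switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The echo index measures how many stable responses of a driven system coexist for one input. For systems that switch between maps with fixed point attractors, Ashwin and Ceni bounded it from below by the number of attractor sequences, provided each map is repeated often enough. We show that there is no corresponding upper bound, even for generic maps. In every dimension $d\ge2$ and for $1\le r\le\infty$ we construct a $C^r$-open set of pairs of maps, each map having one fixed point that attracts almost every state. For a Baire generic pair in this set, every non-constant periodic input has infinitely many stable responses, while no other input has two stable responses that stay apart. In particular, no choice of minimum and maximum repetitions guarantees a finite echo index. For each leak rate we also construct a fixed tanh echo state network that behaves in this way for a residual set of input amplitudes in an interval.

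## 1 Introduction

A recurrent neural network (RNN) acts as a reliable filter when its response is determined by its input and not by its initial state. This is the echo state property [9], and it can hold for one input and fail for another [11]. The echo index [6] describes such failures by counting the stable responses. It is hard to compute, so one would like to deduce it from the attractors that the network has under constant inputs, at least when the input changes slowly.

Ashwin and Ceni [3] studied this question for switching between maps whose attractors are hyperbolic fixed points. If every symbol is repeated sufficiently often, the echo index is at least the number $E$ of attractor sequences [3, Theorem 2.3]. They obtain index one when, in addition, a fixed point of one map attracts the whole state space uniformly [3, Theorem 2.4]. They also give an example with $E=1$ and infinitely many attracting solutions for the alternating input [3, Section 2.3]. There the extra solutions disappear once the blocks of repeated symbols are long. This leaves open whether the index equals $E$, or is at least finite, for slow inputs and generic maps.

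In this paper we show that neither is true in dimension two or more. We construct an open set of pairs of maps with one attractor each, so that $E=1$. For a residual subset, the maps satisfy the standing assumption of [3], and the number $\mathcal N(\mathbf v)$ of separated stable responses to an input $\mathbf v$ is

$$
\mathcal N(\mathbf v)=\begin{cases}\infty&\text{if $\mathbf v$ is periodic and non-constant,}\\ 1&\text{otherwise.}\end{cases}
$$

For example, a sampled square wave has infinitely many stable responses at every rational frequency, however low, and one at every irrational frequency.

The infinitely many responses are an instance of the Newhouse phenomenon [12]. We obtain robust tangencies from a blender [5], following [8, 2]. The closest construction is that of Berger [4], who combines a planar blender with a strongly dissipative saddle. We use the boundary value formulation of Shilnikov [15], and find sinks by following curves of periodic orbits, as in [14, 16]. These works concern the iteration of one map. What is added here is that each map alone is robustly monostable, that one parameter produces sinks for all non-constant periodic inputs at once, and that all other inputs are controlled as well. The proofs are self-contained.

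Among related results, Jaeger [10] builds networks in which the number of periodic attractors grows exponentially with the network size. Ortega and Rossmannek [13] prove stability of the number of solutions for generic inputs, counting all solutions whether or not they attract. Araújo [1] shows that suitable random perturbations reduce infinitely many sinks to finitely many attractors.

The rest of this section gives the definitions. Section 2 constructs the open set and proves the main result, Theorem 2.6. Section 3 realizes the example in a tanh network with fixed weights. Section 4 discusses what remains open.

### 1.1 Switching dynamics and input repetitions

Let $X\subset\mathbb R^d$ be a compact box with Lebesgue measure $\ell$. We use the maximum norm $|\cdot|$ and the associated operator norm $\|\cdot\|$. Two maps $f_0,f_1:X\to X$ and an input $\mathbf v\in\{0,1\}^{\mathbb Z}$ define the system

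$$
p[k+1]=f_{v[k]}(p[k]).\tag{1}
$$

Write $\sigma$ for the shift and $\Phi_{n,\mathbf v}=f_{v[n-1]}\circ\dots\circ f_{v[0]}$. The *future* of $\mathbf v$ is $(v[k])_{k\ge0}$. The closure of the shift orbit of $\mathbf v$ in the product topology is denoted by $\mathcal U(\mathbf v)$. An *entire solution* satisfies (1) for all $k\in\mathbb Z$.

The standing hypothesis of [3] is as follows.

**Assumption 1.1.** For $i=0,1$:

1. $f_i$ is $C^1$ and is a local diffeomorphism at almost every point;
2. $f_i$ has finitely many hyperbolic attracting fixed points;
3. their basins cover $X$ up to a null set;
4. each of these fixed points lies in one of the basins of $f_{1-i}$.

An *attractor sequence* for $\mathbf v$ chooses such a fixed point of $f_{v[k]}$ for every $k\in\mathbb Z$, so that each lies in the basin of the next. We write $E(\mathbf v)$ for the number of attractor sequences.

Given $1\le m_i^-\le m_i^+\le\infty$ with $m_i^-$ finite, the *min-max subshift* consists of the inputs whose maximal blocks of the symbol $i$ have lengths between $m_i^-$ and $m_i^+$. The *Markov measures* of [3] on this subshift choose the block lengths independently. A block starts at its minimum length and is extended one symbol at a time, with a fixed probability in $(0,1)$, up to its maximum length.

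### 1.2 Stable responses and the echo index

We use the definitions of [6, Section 3.2]. An entire solution $\mathbf p$ is a *uniformly attracting entire solution* (UAES) if the points $p[k]$ have compact neighbourhoods $B[k]$ with $f_{v[k]}(B[k])\subset B[k+1]$ and

$$
\lim_{n\to\infty}\ \sup_{k\in\mathbb Z}\ \sup_{q\in B[k]}\big|\Phi_{n,\sigma^k\mathbf v}(q)-p[k+n]\big|=0 .
$$

Two entire solutions are *separated* if $\inf_k|p[k]-q[k]|>0$.

The *echo index* $\mathcal I(\mathbf v)$ equals $m$ if there are $m$ pairwise separated UAESs with the following property: for each $\eta>0$, their neighbourhoods $B_1[k],\dots,B_m[k]$ can be chosen to cover all of $X$ except measure less than $\eta$, at every time $k$. If there is no such finite $m$, we write $\mathcal I(\mathbf v)=\infty$. This includes all cases that are called indefinite in [6].

The index can therefore be infinite merely because attraction is not uniform. To distinguish this from multistability, we also count the responses directly. A *stable response* is a UAES whose neighbourhoods contain balls in $X$ about $p[k]$ of a radius independent of $k$. Let $\mathcal N(\mathbf v)$ be the supremum of the sizes of finite families of pairwise separated stable responses.

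**Lemma 1.1.** *If $f_0,f_1$ are continuous and $\mathbf w\in\mathcal U(\mathbf v)$, then $\mathcal N(\mathbf w)\le\mathcal I(\mathbf v)$.*

**Proof.** Suppose that $\mathcal I(\mathbf v)=m<\infty$. Suppose also that $\mathbf w$ has stable responses $\mathbf q_0,\dots,\mathbf q_m$ which attract balls of radius $\rho$ and stay at least $\varepsilon$ apart. Choose $\eta$ smaller than the measure of every $\rho$-ball in $X$, and take corresponding neighbourhoods $B_i[k]$ for $\mathbf v$.

For large $n$, all the sets $\Phi_{n,\sigma^k\mathbf v}(B_i[k])$ have diameter less than $\varepsilon/3$. So do the images under $\Phi_{n,\mathbf w}$ of the $\rho$-balls about the points $q_j[0]$. Choose $k$ such that $\sigma^k\mathbf v$ and $\mathbf w$ agree at times $0,\dots,n-1$. Each of the $m+1$ balls meets some $B_i[k]$, so two of them meet the same one. The corresponding responses are less than $\varepsilon$ apart at time $n$, a contradiction. ∎

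If $\mathbf v$ is periodic, a *sink* for $\mathbf v$ is a periodic entire solution whose multipliers, over a common period of solution and input, lie in the open unit disc. Sinks are stable responses. Two distinct sinks never meet, so by periodicity they are separated.

## 2 A generic obstruction to upper bounds on echo index

In our example the state carries a prediction of the next input symbol, and a wrong prediction sends it to a contracting trap. We first show that only periodic inputs can then have a stable response outside the trap. Afterwards we produce sinks that make the correct predictions forever.

### 2.1 Pairs of maps that select their input

Call a pair of continuous maps *selective* if there are a relatively open set $T\subset X$, disjoint compact sets $R_0,R_1\subset X$ and an integer $n_0\ge0$ such that:

- **(S1)** $f_i(\overline T)\subset T$ for $i=0,1$, and $\operatorname{diam}\Phi_{n,\mathbf v}(\overline T)\to0$ uniformly in $\mathbf v$;
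- **(S2)** for every input, every initial state $p[0]$ and every $k\ge n_0$, either $p[k]\in R_{v[k]}$ or $p[k+1]\in T$.

Note that (S2) forces $T$ to be non-empty. Let $S(\mathbf v)$ be the closed set of initial states whose orbits never enter $T$. It depends only on the future of $\mathbf v$. Call that future *exceptional* if $\ell(S(\mathbf v))>0$.

**Lemma 2.1.** *For a selective pair the following hold.*

1. *Every input has a stable response in $T$, which attracts every orbit that enters $T$.*
2. *If $\mathbf v$ is not periodic, then $\mathcal N(\mathbf v)=1$.*
3. *There are at most countably many exceptional futures.*
4. *If no element of $\mathcal U(\mathbf v)$ has an exceptional future, then $\mathcal I(\mathbf v)=1$.*

**Proof.** (1) By (S1), the nested compact sets $\Phi_{n,\sigma^{k-n}\mathbf v}(\overline T)$ shrink to a point $p^*[k]$ as $n\to\infty$. These points form an entire solution in the compact subset $f_0(\overline T)\cup f_1(\overline T)$ of $T$. It is a stable response with $B[k]=\overline T$.

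(2) Two solutions that both enter $T$ are not separated. So if $\mathcal N(\mathbf v)\ge2$, some stable response $\mathbf p$ never enters $T$. Applying (S2) from initial times far in the past gives $p[k]\in R_{v[k]}$ for all $k$.

Fix $0<\varepsilon<\operatorname{dist}(R_0,R_1)$. There is $\rho>0$ such that, for every $k$, an orbit within $\rho$ of $p[k]$ at time $k$ stays within $\varepsilon$ of $\mathbf p$ afterwards. This follows from uniform attraction for long times, and from uniform continuity of finitely many compositions for short times.

Suppose that $|p[k]-p[l]|\le\rho$. We claim that $v[k+j]=v[l+j]$ for all $j\ge0$. If this holds for all indices below $j$, then $p[l+j]=\Phi_{j,\sigma^k\mathbf v}(p[l])$ is within $\varepsilon$ of $p[k+j]$. These two points therefore lie in the same set $R_i$, which proves the claim for $j$.

Cover $X$ by $m$ sets of diameter at most $\rho$. Any $m+1$ consecutive times contain a pair $k<l$ as above, and $\mathbf v$ has period $l-k\le m$ from time $k$ on. Since these times can be taken arbitrarily far in the past, $\mathbf v$ has period $m!$.

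(3) If two futures first differ at a time $k\ge n_0$, their sets $S$ are disjoint, because $p[k]$ cannot lie in both $R_0$ and $R_1$. Hence each word of length $n_0$ begins at most countably many exceptional futures.

(4) The functions $\mathbf w\mapsto\ell\{p:\Phi_{n,\mathbf w}(p)\notin T\}$ are continuous, and they decrease to zero on the compact set $\mathcal U(\mathbf v)$ as $n\to\infty$. By Dini's theorem, one of them is less than $\eta$ on all of $\mathcal U(\mathbf v)$. For this $n$, the sets $B[k]=\Phi_{n,\sigma^k\mathbf v}^{-1}(\overline T)$ are the required neighbourhoods of $p^*[k]$. ∎

### 2.2 A model family with one attractor for each symbol

Let $d\ge2$. Write $p=(x,y)$ with $x\in\mathbb R$ and $y=(y_1,\dots,y_{d-1})$, and let $e=(1,0,\dots,0)\in\mathbb R^{d-1}$. Superscripts $x$ and $y$ denote the corresponding components of a map. Set

$$
X=[-13,13]\times[-2,2]^{d-1},\qquad c_0=-6,\quad c_1=6,\qquad \lambda=10^5,\quad\delta=10^{-6},
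$$

$$
R_i=\{p\in X:|x-c_i|\le2\},\qquad T=\{p:|p|<1\}.
$$

We use three affine functions, indexed by a *type* $s\in\{-,+,*\}$:

$$
\varphi_\pm(y_1)=\tfrac23y_1\pm\tfrac12,\qquad \varphi_*(y_1)=0 .
$$

The model maps have the form

$$
F_i(x,y)=\Big(g_i(x)+\beta_i(x)y_1,\ \big(h_i(x)+\mu_i(x)y_1\big)e\Big).\tag{2}
$$

The four coefficient functions are smooth, are supported in $J_i=(c_i-\frac1{100},c_i+\frac1{100})$, and satisfy

$$
|g_i|\le10,\qquad0\le\beta_i\le1,\qquad|h_i|\le\tfrac12,\qquad0\le\mu_i\le\tfrac23 .
$$

To define them, choose disjoint closed intervals of length $1/400$: six in each $J_i$, labelled by the pairs $(j,s)\in\{0,1\}\times\{-,+,*\}$, and a seventh in $J_0$. Outside these intervals, $g_i$ and $\beta_i$ vanish, while $h_i$ and $\mu_i$ are interpolated within the stated bounds.

On the interval labelled $(j,s)$, put $\beta_i=0$ and $h_i+\mu_iy_1=\varphi_s(y_1)$. Let $g_i$ move monotonically from $0$ to $10\operatorname{sign}c_j$ and monotonically back. Make it affine, with slopes $\pm\lambda$, on the two intervals where $|g_i-c_j|\le3$. On the one with positive slope we have

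$$
F_i(x,y)=\big(c_j+\lambda(x-b_{ijs}),\ \varphi_s(y_1)e\big),\qquad|x-b_{ijs}|\le3/\lambda,\tag{3}
$$

for some $b_{ijs}$. We call this the *branch* $(i,j,s)$. It accepts the symbol $i$ and predicts the symbol $j$.

On the seventh interval, require that $g_0\ge0$ and that, on a subinterval centred at some point $b$,

$$
F_0(b+\xi/\lambda,\,y)=(6+y_1-\xi^2,\ 0),\qquad|\xi|\le1.\tag{4}
$$

We call this the *fold*. An orbit that passes through it can avoid the trap only if the input switches from $0$ to $1$ at that moment.

For $|t|\le1$ and $i\in\{0,1\}$, put $F_i^t(x,y)=F_i(x+it,y)$. Thus only the second map depends on $t$. An *admissible family* is a family of pairs

$$
f_i^t(p)=F_i^t(p)+\psi_i(p,t),\qquad\sup|\psi_i|<\delta,\quad\sup\|D\psi_i\|<\delta,
$$

where $\psi_i$ is $C^1$ on $X\times[-1,1]$ and $D$ is the derivative in $(p,t)$. Since $|(F_i^t)^x|\le12$ and $|(F_i^t)^y|\le11/6$ on $X$, these maps send $X$ into its interior.

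A *strip* is the convex set of points of $X$ for which $x+it$ lies in one of the above intervals where $g_i$ has slope $\pm\lambda$. Take two points in the same strip, with difference $\Delta p=(\Delta x,\Delta y)$. The difference $(\Delta x',\Delta y')$ of their images under $f_i^t$ satisfies

$$
|\Delta x'|\ge\lambda|\Delta x|-\delta|\Delta p|,\qquad|\Delta y'-\mu\,\Delta y_1e|\le\delta|\Delta p|,\tag{5}
$$

where $\mu=2/3$ for the types $\pm$ and $\mu=0$ for the type $*$. In particular,

$$
|\Delta x|\ge|\Delta y|\quad\Longrightarrow\quad|\Delta x'|\ge(\lambda-1)|\Delta x|\ge|\Delta y'|.\tag{6}
$$

**Lemma 2.2.** *Every pair in an admissible family is selective, with $n_0=0$. Each of its maps has a hyperbolic attracting fixed point in $T$, whose basin contains $T$ and has full measure in $X$.*

**Proof.** The map $F_i^t$ vanishes outside $R_i$. Hence $f_i^t$ sends $X\setminus R_i$ into $T$ and is a $\delta$-contraction on $\overline T$. This gives (S1), (S2) and the fixed point.

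An orbit of $f_i^t$ that avoids $T$ stays in $R_i$, so $|(F_i^t)^x-c_i|<3$ along it. On the seventh interval we have $F_0^x\ge-2$, and on the intervals with $j\ne i$ the function $g_i$ has the wrong sign. The orbit therefore stays in the six strips with $j=i$.

By (6), two points of a line $y=\text{const}$ that visit the same strips for $n$ steps are at most $26(\lambda-1)^{-n}$ apart. The points of this line that avoid $T$ thus have length at most $26\cdot6^n(\lambda-1)^{-n}$ for every $n$. Fubini's theorem completes the proof. ∎

### 2.3 Sinks for a prescribed periodic input

Fix an admissible family and a non-constant periodic input $\mathbf v$. After a shift we may assume that $v[0]=0$ and $v[1]=1$.

Prescribe types $s_k$ for $k_0\le k<k_1$. A *segment* with these types is an orbit $p[k]\in R_{v[k]}$, $k_0\le k\le k_1$, that uses the branch $(v[k],v[k+1],s_k)$ at step $k$. Write $b_k$ for the centre of that branch in (3). The orbit equations can be rearranged as

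$$
\begin{aligned}
x[k]&=b_k-v[k]\,t+\lambda^{-1}\big(x[k+1]-c_{v[k+1]}-\psi^x_{v[k]}(p[k],t)\big),\\
y[k+1]&=\varphi_{s_k}(y_1[k])\,e+\psi^y_{v[k]}(p[k],t).
\end{aligned}\tag{7}
$$

Prescribe also the initial value $y[k_0]\in[-2,2]^{d-1}$ and the final value $x[k_1]$, the latter within distance $2$ of $c_{v[k_1]}$. The remaining coordinates of the points $p[k]\in R_{v[k]}$ range over a box. The right-hand sides of (7) map this box into its interior, with Lipschitz constant at most $3/4$. At the fixed point we have $|x[k]+v[k]t-b_k|<3/\lambda$, so the prescribed branches do apply.

Hence there is exactly one segment with these boundary values. It depends on them and on $t$ in a $C^1$ way, and it satisfies

$$
|x[k]+v[k]\,t-c_{v[k]}|<\tfrac1{100}\qquad(k_0\le k<k_1).\tag{8}
$$

Write $y\preceq y'$ if $y_1'-y_1=|y'-y|$. For $d=2$ this is the usual order.

**Lemma 2.3.** *Consider two segments of $n$ steps with the same times, types and parameter.*

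1. *If their initial values of $y$ agree, then their initial values of $x$ differ by at most $4(\lambda-1)^{-n}$.*
2. *If their final values of $x$ agree, then $|\Delta x[k]|\le|\Delta y[k]|$ for all $k$, and $|\Delta y[k_1]|\le(3/4)^n|\Delta y[k_0]|$. If moreover all types are $\pm$, then $0\preceq\Delta y[k_0]$ implies $0\preceq\Delta y[k_1]$.*

**Proof.** Part (1) follows by iterating (6).

In part (2), if $|\Delta x[k]|>|\Delta y[k]|$ for some $k$, then (6) gives $\Delta x[k_1]\ne0$, a contradiction. Thus $|\Delta p[k]|=|\Delta y[k]|$ for all $k$, and (5) gives the contraction. Finally, suppose that $\Delta y_1[k]=|\Delta y[k]|$ and $\mu=2/3$. By (5), the first coordinate of $\Delta y[k+1]$ is at least $(2/3-\delta)|\Delta y[k]|$, and the others have modulus at most $\delta|\Delta y[k]|$. So the order is preserved. ∎

Fix a parameter $t=t_*\in[-\frac12,\frac12]$ and an integer $n\ge1$. Consider the segment on times $1,\dots,n+1$ with all types $*$ and boundary values $y[1]=y$ and $x[n+1]=c_{v[n+1]}$. Denote its initial coordinate $x[1]$ by $\Xi(y)$. By Lemma 2.3(2) and (8), the function $\Xi$ is $1$-Lipschitz and is within $1/100$ of $6-t_*$.

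The function

$$
\Gamma(\xi,y)=(f_0^{t_*})^x(p)-\Xi\big((f_0^{t_*})^y(p)\big),\qquad p=(b+\xi/\lambda,\,y),
$$

measures by how much the image of a point of the fold misses the graph of $\Xi$. From (4) we obtain

$$
|\Gamma(\xi,y)-(t_*+y_1-\xi^2)|<\tfrac1{50},\qquad
|\Gamma(\xi,y')-\Gamma(\xi,y)-(y'_1-y_1)|\le2\delta|y'-y|.\tag{9}
$$

In particular, $\Gamma$ is $2$-Lipschitz in $y$ and non-decreasing with respect to $\preceq$.

Next we consider the ways of arriving at the fold. For a word $\omega\in\{-,+\}^m$, take the segment on times $-m,\dots,0$ with types $\omega$ and boundary values $y[-m]=y$ and $x[0]=b+\xi/\lambda$. Denote its final coordinate $y[0]$ by $H_\omega(\xi,y)$, with $H_\emptyset(\xi,y)=y$. Put

$$
\tau(\omega,y)=\max_{|\xi|\le1}\Gamma\big(\xi,H_\omega(\xi,y)\big).
$$

The following lemma is the covering property of the blender. Its constants do not depend on $\mathbf v$, which is why one open set works for all inputs.

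**Lemma 2.4.** *For every $m\ge0$ there is $\omega\in\{-,+\}^m$ with $\tau(\omega,-e)\le0\le\tau(\omega,e)$.*

**Proof.** For $m=0$ this follows from (9). Suppose that it holds for $\omega$, and consider the word $s\omega$ obtained by adding a first letter $s$. By uniqueness of segments,

$$
H_{s\omega}(\xi,y)=H_\omega(\xi,\tilde y),\qquad|\tilde y-\varphi_s(y_1)e|<\delta,
$$

where $\tilde y$ may depend on $\xi$. By Lemma 2.3(2), the function $\Gamma(\xi,H_\omega(\xi,\cdot))$ is non-decreasing for every $\xi$.

If $\tau(\omega,0)\ge0$, take $s=-$. Since $\varphi_-(-1)=-7/6$ and $\varphi_-(1)=1/6$, we have $\tilde y\preceq-e$ when $y=-e$, and $0\preceq\tilde y$ when $y=e$. Hence

$$
\tau(s\omega,-e)\le\tau(\omega,-e)\le0\le\tau(\omega,0)\le\tau(s\omega,e).
$$

If $\tau(\omega,0)<0$, take $s=+$. Since $\varphi_+(-1)=-1/6$ and $\varphi_+(1)=7/6$, we obtain in the same way

$$
\tau(s\omega,-e)\le\tau(\omega,0)<0\le\tau(\omega,e)\le\tau(s\omega,e).
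$$

This completes the induction. ∎

We now close these segments into periodic solutions and find a sink among them.

**Lemma 2.5.** *For every $t_*\in[-\frac12,\frac12]$, every $\varepsilon>0$ and every $L_0$, there is $t$ with $|t-t_*|<\varepsilon$ such that $(f_0^t,f_1^t)$ has a sink for $\mathbf v$ of least period greater than $L_0$.*

**Proof.** Choose $n$ with $20(3/4)^n<\min(\varepsilon,\frac12)$. Define $\Xi$ and $\Gamma$ with this $n$, and take a word $\omega$ of length $n$ from Lemma 2.4. Let $L>\max(L_0,2n)$ be a multiple of the period of $\mathbf v$. It will be taken large in Step 3.

*Step 1: reduction to one equation.* On times $1,\dots,L$, prescribe $L-n-1$ types $*$ followed by the word $\omega$. Supplement (7) by the conditions

$$
x[L]=b+\xi/\lambda,\qquad y[1]=\psi_0^y(p[L],t).
$$

This is again a fixed point problem for a contraction. It has a unique solution, which is $C^1$ in $(\xi,t)\in[-1,1]^2$. By (4), the solution satisfies $f_0^t(p[L])=p[1]$ exactly when

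$$
\Theta(\xi,t):=6+y_1[L]-\xi^2+\psi_0^x(p[L],t)-x[1]
$$

vanishes. Each zero of $\Theta$ therefore gives a periodic entire solution for $\mathbf v$. Its least period is $L$, because it visits the fold exactly once in $L$ steps.

*Step 2: estimates.* We claim that

$$
\partial_t\Theta\ge\tfrac12,\qquad
\Theta(\pm1,t)\le\Theta(0,t)-\tfrac12,\qquad
\Big|\max_\xi\Theta(\xi,t_*)\Big|\le10(3/4)^n.\tag{10}
$$

For the first inequality, denote $\partial_t$ by a dot. Put $K=\max(1,\max_k|\dot p[k]|)$ and $K_y=\max_k|\dot y[k]|$. Differentiating the equations gives $\dot x[L]=0$ and

$$
K_y\le\tfrac23K_y+\delta K,\qquad|\dot x[k]+v[k]|\le2K/\lambda\quad(1\le k<L).
$$

Hence $K\le2$ and $K_y\le6\delta$. Since $v[1]=1$, we obtain $\partial_t\Theta\ge1-4/\lambda-8\delta\ge\frac12$.

For the second inequality, compare two values of $\xi$ at the same $t$. The largest difference $K'$ between corresponding vectors $y[k]$ satisfies $K'\le\frac23K'+2\delta$, so $K'\le6\delta$. By (8), $\Theta$ is within $1/50$ of $t+y_1[L]-\xi^2$. Therefore

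$$
\Theta(\pm1,t)-\Theta(0,t)\le-1+6\delta+\tfrac1{25}<-\tfrac12.
$$

For the third inequality, set $t=t_*$. By periodicity of the input, $y[L]=H_\omega(\xi,y[L-n])$. By Lemma 2.3(2), this is within $3(3/4)^n$ of both $H_\omega(\xi,e)$ and $H_\omega(\xi,-e)$. Since the first $n$ types are $*$, Lemma 2.3(1) gives

$$
|\Theta(\xi,t_*)-\Gamma(\xi,y[L])|=|\Xi(y[1])-x[1]|\le4(\lambda-1)^{-n}.
$$

Thus $\max_\xi\Theta(\xi,t_*)$ is within $10(3/4)^n$ of both $\tau(\omega,-e)\le0$ and $\tau(\omega,e)\ge0$. This proves (10).

It follows from (10) that there is $t^\circ$ with $|t^\circ-t_*|\le20(3/4)^n$ and $\max_\xi\Theta(\xi,t^\circ)=0$. Let $\xi_-\le\xi_+$ be the smallest and largest zeros of $\Theta(\cdot,t^\circ)$. They lie in $(-1,1)$ by (10), so $\partial_\xi\Theta$ vanishes at both.

Near $(\xi_-,t^\circ)$, the zero set of $\Theta$ is a $C^1$ graph $t=\gamma(\xi)$, and $\gamma(\xi)>t^\circ=\gamma(\xi_-)$ for $\xi<\xi_-$. By the mean value theorem, $\gamma'<0$ at points arbitrarily close to $\xi_-$. Since $\partial_\xi\Theta=-\gamma'\,\partial_t\Theta$ on the graph, there are zeros of $\Theta$ with $\partial_\xi\Theta>0$ arbitrarily close to $(\xi_-,t^\circ)$. In the same way, there are zeros with $\partial_\xi\Theta<0$ arbitrarily close to $(\xi_+,t^\circ)$.

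*Step 3: multipliers.* For every $(\xi,t)$ put

$$
M(\xi,t)=Df^t_{v[L]}(p[L])\cdots Df^t_{v[1]}(p[1]).
$$

Consider the $dL$ equations $p[k+1]-f^t_{v[k]}(p[k])=0$, with indices modulo $L$. Their Jacobian determinant is $\det(I-M)$, up to a fixed sign. Delete the row of the $x$-equation at the fold and the column of $x[L]$. After reordering rows and multiplying them by non-zero constants, the remaining matrix is the identity minus the derivative of the contraction in Step 1. It is therefore invertible for every $(\xi,t)$.

When the remaining equations hold, the left-hand side of the deleted one equals $-\Theta$. The Schur complement formula now gives

$$
\det\big(I-M(\xi,t)\big)=\kappa(\xi,t)\,\partial_\xi\Theta(\xi,t),\tag{11}
$$

where $\kappa$ is continuous and nowhere zero on $[-1,1]^2$. In particular, $\kappa$ has constant sign.

Let $\wedge^2A$ denote the map $\Omega\mapsto A\Omega A^{\mathsf T}$ on antisymmetric matrices, which we norm by their largest entry. At a step of type $*$, the derivative $A$ is within $\delta$ of $A_0=\operatorname{diag}(\lambda,0,\dots,0)$. Since $\wedge^2A_0=0$, we have

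$$
\|\wedge^2A\|\le2\lambda\delta+\delta^2<\tfrac12.
$$

The other $n+1$ factors of $M$ are bounded independently of $L$. We may therefore take $L$ so large that $\|\wedge^2M\|<1$ for all $(\xi,t)$. Then the product of any two eigenvalues of $M$, listed with multiplicity, has modulus less than one.

By (11), the matrices $M(\xi_\pm,t^\circ)$ have the eigenvalue $1$. It follows that this eigenvalue is simple and that all the others lie in the open unit disc. Near either point, $M$ thus has one real eigenvalue $\nu$ close to $1$, the others remain in the open disc, and $\det(I-M)$ has the sign of $1-\nu$.

By Step 2 and (11), there are zeros of $\Theta$ with $\det(I-M)>0$ arbitrarily close to one of the two points. At such a zero we have $0<\nu<1$, so the periodic solution is a sink. ∎

### 2.4 Echo index for periodic and non-periodic inputs

We can now prove the main result.

**Theorem 2.6.** *Let $d\ge2$ and $1\le r\le\infty$. There is a non-empty $C^r$-open set $\mathcal O$ of pairs of maps of the box $X\subset\mathbb R^d$ into its interior such that every pair in $\mathcal O$ has the following properties.*

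*(a) Each map has exactly one attracting fixed point, and conditions 2–4 of Assumption 1.1 hold. Thus $E(\mathbf v)=1$ for all $\mathbf v$. Both constant inputs have $\mathcal I=\mathcal N=1$.*

*(b) Every non-periodic input has $\mathcal N(\mathbf v)=1$. Unless the future of $\mathbf v$ belongs to a countable set depending on the pair, almost every initial state is attracted to one and the same stable response. If no element of $\mathcal U(\mathbf v)$ has its future in this set, then $\mathcal I(\mathbf v)=1$.*

*Every pair in a residual subset of $\mathcal O$ satisfies all of Assumption 1.1 and also has the following property.*

*(c) Every non-constant periodic input has infinitely many sinks, so $\mathcal N=\infty$ for it. Moreover, $\mathcal I(\mathbf v)=\infty$ whenever $\mathcal U(\mathbf v)$ contains a non-constant periodic input.*

**Proof.** Let $\mathcal O$ consist of the $C^r$ pairs with $\sup|f_i-F_i|<\delta$ and $\sup\|Df_i-DF_i\|<\delta$. Each such pair is the member $t=0$ of the admissible family

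$$
f_i^t=F_i^t+(f_i-F_i),
$$

which is continuous in $t$ in the $C^r$ topology. Parts (a) and (b) follow from Lemmas 2.2, 2.1 and 1.1.

Fix a non-constant periodic input $\mathbf v$ and an integer $L_0$. Consider the pairs in $\mathcal O$ that have a sink for $\mathbf v$ of least period greater than $L_0$. They form an open set, because sinks persist under small perturbations and their least period cannot drop. This set is dense by Lemma 2.5 with $t_*=0$. There are countably many choices of $\mathbf v$ and $L_0$, so the intersection of these sets is residual. Together with Lemma 1.1, this gives (c).

It remains to check that condition 1 is generic. The quantity $\ell\{\det Df=0\}$ is upper semicontinuous in the $C^1$ topology, so the maps for which it vanishes form a $G_\delta$ set. For each $p$, the polynomial $s\mapsto\det(Df(p)+sI)$ has at most $d$ roots. By Fubini's theorem, $f+s\,\mathrm{id}$ therefore belongs to this set for almost every $s$, so the set is dense. ∎

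**Remark 2.1.** For $d\ge3$ we can shrink $\mathcal O$ so that all its maps are diffeomorphisms onto their images. Assumption 1.1 then holds on the whole open set. Indeed, for small $\varepsilon>0$ the maps

$$
F_i(x,y)+\varepsilon\,(y_2,\ y_1,\ x,\ y_3,\dots,y_{d-1})
$$

form a pair in $\mathcal O$. From the image one recovers smoothly first $x$, then $y_1$ (since $\mu_i+\varepsilon>0$), and then the other coordinates. So these maps are embeddings, and this is a $C^1$-open condition.

The theorem has the following consequences for square waves and for the random inputs of [3].

**Corollary 2.7.** *Suppose that a pair has properties (a)–(c).*

1. *For $0<\theta\le\frac12$ let $v_\theta[k]=\lfloor2k\theta\rfloor\bmod2$. Then $\mathcal N(\mathbf v_\theta)=\infty$ for rational $\theta$, and $\mathcal N(\mathbf v_\theta)=1$ for irrational $\theta$. Moreover, $\mathcal I(\mathbf v_\theta)=1$ for all but countably many $\theta$.*
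2. *Every min-max subshift contains an input with $\mathcal N=\mathcal I=\infty$.*
3. *Suppose that $m_i^-<m_i^+$ for at least one $i$. For each Markov measure on the min-max subshift, almost every input has $\mathcal N=1$, and one stable response attracts almost every initial state. Nevertheless, almost every input has $\mathcal I=\infty$.*

**Proof.** The number of switches of $\mathbf v_\theta$ in any $n$ consecutive steps is within $1$ of $2n\theta$. Hence the future of every element of $\mathcal U(\mathbf v_\theta)$ has switching frequency $2\theta$, and each exceptional future excludes at most one value of $\theta$. The input $\mathbf v_\theta$ is non-constant, and it is periodic exactly when $\theta$ is rational. This proves (1).

For (2), repeat the word $0^{m_0^-}1^{m_1^-}$ periodically.

In (3), the distribution of the future has no atoms, so (b) gives the first assertion. Almost every input contains arbitrarily high powers of the word used in (2), so (c) gives the second. ∎

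## 3 Infinite echo index for RNNs

We now consider echo state networks of the form used in [3],

$$
G(q,u)=(1-\alpha)q+\alpha\tanh(W_rq+W_{in}u),\qquad q\in[-1,1]^n,
$$

with leak rate $\alpha$. The input switches between $u_0=(1,0)^{\mathsf T}$ and $u_1=(1,a)^{\mathsf T}$. The first component supplies a bias, and $a$ is the amplitude.

A residual set of smooth maps need not contain any network, so Theorem 2.6 does not apply directly. However, Lemma 2.5 holds for every admissible family. It is therefore enough to approximate the model family, with the amplitude playing the role of $t$. We must also control the orbits that start outside the region of approximation. The next lemma does both, by an explicit version of the usual approximation by sigmoids [7].

### 3.1 A planar family built from tanh units

**Lemma 3.1.** *Let $d=2$ and $0<\alpha\le1$. There are $n$ and matrices $A,W_{in}\in\mathbb R^{n\times2}$ and $B\in\mathbb R^{2\times n}$, with $B$ of rank two, such that the maps*

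$$
\hat f_a(z)=(1-\alpha)z+\alpha B\tanh\big(Az+W_{in}(1,a)^{\mathsf T}\big),\qquad z\in\mathbb R^2,\tag{12}
$$

*have the following properties.*

1. *The pairs $(\hat f_0,\hat f_{30+t})$, $|t|\le1$, form an admissible family on $X$.*
2. *All orbits that start in a given bounded set lie in the interior of $X$ from some time on, and this time is independent of $t$ and of the input.*

**Proof.** By (2), we can write

$$
\widetilde F(x,y):=F_0(x,y)+F_1(x-30,y)=P(x)+yQ(x),
$$

where $P,Q:\mathbb R\to\mathbb R^2$ are smooth and compactly supported. On $X$ we have $\widetilde F(x,y)=F_0(x,y)$ and $\widetilde F(x+30+t,y)=F_1^t(x,y)$.

Consider the functions

$$
P_\rho(x)=\tfrac12\int P'(s)\tanh\big(\rho(x-s)\big)\,ds,\qquad
Q_\rho(x)=\tfrac12\int Q(s)\tanh\big(\rho(x-s)\big)\,ds .
$$

Then $P_\rho$ and $Q_\rho'$ are the convolutions of $P$ and $Q$ with the approximate identity $\frac\rho2\operatorname{sech}^2(\rho\,\cdot)$. As $\rho\to\infty$, they converge to $P$ and $Q$ uniformly on $\mathbb R$, together with their first derivatives. For fixed $\rho$, Riemann sums for the two integrals converge uniformly on $\mathbb R$, together with their first two derivatives. We thus obtain finite sums $\widehat P,\widehat Q$ of tanh units such that $\widehat P-P$ and $\widehat Q'-Q$ are as small as we wish in $C^1(\mathbb R)$.

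Put

$$
\widehat F(x,y)=\widehat P(x)+\frac{\widehat Q(x+\varepsilon y)-\widehat Q(x)}{\varepsilon}
=\widehat P(x)+y\int_0^1\widehat Q'(x+s\varepsilon y)\,ds .
$$

Choose the approximations sufficiently accurate, and then $\varepsilon$ sufficiently small. Then $\widehat F$ is within $\delta/4$ of $\widetilde F$ in $C^1(\mathbb R\times[-2,2])$, and

$$
|\widehat F^y(x,y)|\le\tfrac12+\delta+\big(\tfrac23+\delta\big)|y|\qquad\text{on }\mathbb R^2.\tag{13}
$$

As a finite sum of tanh units, $\widehat F$ is bounded on $\mathbb R^2$, say by $C_0$.

Define, componentwise,

$$
\chi(z)=(1-\alpha)\big(z-\tanh(\varepsilon'z)/\varepsilon'\big),
$$

so that $|\chi(z)|\le(1-\alpha)|z|$. Choose $\varepsilon'>0$ so small that $\chi$ has $C^1$ norm less than $\delta/4$ on the square $\Sigma=\{|z|\le C_0/\alpha+13\}$. Finally, set

$$
\hat f_a(x,y)=\widehat F(x+a,y)+\chi(x,y).
$$

This map has the form (12) and satisfies (1). We can give $B$ rank two by adding two units whose rows in $A$ and $W_{in}$ are zero.

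Since $|\hat f_a(z)|\le C_0+(1-\alpha)|z|$, every bounded set enters $\Sigma$ in bounded time and stays there. On $\Sigma$, (13) gives

$$
|y[k+1]|\le\tfrac12+2\delta+\big(\tfrac23+\delta\big)|y[k]|.
$$

After a further bounded time we therefore have $|y|<2$. From the next step on, the orbit lies in the interior of $X$. ∎

### 3.2 Dependence on the input amplitude

**Theorem 3.2.** *For every leak rate $0<\alpha\le1$ there are a size $n$, weights $W_r,W_{in}$ and a non-empty open interval $J$ with the following properties.*

- *For every $a\in J$, the maps $f_i=G(\cdot,u_i)$ of $[-1,1]^n$ satisfy Assumption 1.1 and properties (a) and (b) of Theorem 2.6.*
- *For a residual set of $a\in J$, they also satisfy (c), and hence the conclusions of Corollary 2.7.*

*For $\alpha=1$, the weights can be chosen arbitrarily in a non-empty open set, with the residual set of amplitudes depending on the weights.*

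**Proof.** Take the matrices of Lemma 3.1, and put $W_r=AB$ and $J=(29.5,30.5)$. Then $z=Bq$ evolves according to (12). By Lemma 3.1(2), there is $n_0$ such that every orbit from the cube has $z[k]\in\operatorname{int}X$ for $k\ge n_0$.

We will use the following consequence of Lemma 2.5, obtained by the same intersection of open dense sets as in Theorem 2.6. In any admissible family, for a residual set of $t\in(-\frac12,\frac12)$, every non-constant periodic input has infinitely many sinks.

*The case $\alpha<1$.* The function $\det Df_i$ is real analytic on $\mathbb R^n$. It tends to $(1-\alpha)^n$ along any ray from the origin that is orthogonal to no non-zero row of $W_r$. Its zero set is therefore null, which is condition 1.

The pair is selective, with the preimages of $T,R_0,R_1$ under $B$ in the cube. Indeed, (S2) follows from Lemma 2.2 and the choice of $n_0$. For (S1), note that two orbits with the same input satisfy

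$$
|\Delta q[k+1]|\le(1-\alpha)|\Delta q[k]|+\alpha\|A\|\,|\Delta z[k]|,
$$

and that $|\Delta z[k]|\le2\delta^k$ if both planar orbits start in $\overline T$.

Every periodic entire solution $\mathbf z$ of the planar system lifts to the periodic sequence

$$
q[k]=\alpha\sum_{j\ge1}(1-\alpha)^{j-1}\tanh\big(Az[k-j]+W_{in}u_{v[k-j]}\big)\in(-1,1)^n.
$$

The sequence $Bq[k]-z[k]$ is bounded on $\mathbb Z$ and is multiplied by $1-\alpha$ at each step, so it vanishes. Hence $\mathbf q$ is an entire solution of the network.

The derivative of $G$ with respect to $q$ acts as $1-\alpha$ on $\ker B$ and induces the planar derivative on the quotient. So distinct sinks lift to distinct sinks, and the hyperbolic attracting fixed points lift to hyperbolic attracting fixed points.

Under the constant input $i$, the states that avoid the trap lie in the preimage under $B\circ f_i^{n_0}$ of a planar null set. This preimage is null, because $B$ is onto and condition 1 holds. Properties (a)–(c) now follow from Lemmas 2.1 and 1.1.

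*The case $\alpha=1$.* Complete the rows of $B$ to an invertible matrix by adding a block $C$, and use the linear coordinates $(z,w)=(Bq,\varepsilon Cq)$. In these coordinates the network is

$$
(z,w)\longmapsto\Big(\hat f_a(z),\ \varepsilon C\tanh\big(Az+W_{in}(1,a)^{\mathsf T}\big)\Big).
$$

For small $\varepsilon>0$, the amplitudes $0$ and $30+t$ give an admissible family in dimension $d=n$. Here we use that $\delta$ does not depend on the dimension. Moreover, every orbit from the cube lies in the interior of the $n$-dimensional box $X$ at time $n_0+1$.

With the coordinates held fixed, both properties persist for all nearby weights. Among these, take the non-empty open set where $W_r$ is invertible. Each $f_i$ is then a diffeomorphism of $\mathbb R^n$ onto the open cube. In particular, condition 1 holds, preimages of null sets are null, and all entire solutions lie in the cube. The sets $T,R_0,R_1$, intersected with the cube, make the pair selective. Lemmas 2.2, 2.1 and 1.1, with the consequence of Lemma 2.5 noted above, give (a)–(c). ∎

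## 4 Conclusions

The results mark a limit on how far the theorems of [3] can be strengthened. In dimension two or more, the lower bound of [3, Theorem 2.3] has no finite upper counterpart under Assumption 1.1. Longer minimum repetitions, bounded maximum repetitions and Baire genericity of the maps do not supply one, even in combination. Likewise, uniform attraction of the whole state space in [3, Theorem 2.4] cannot be weakened to attraction of almost every state, even if this is required of both maps.

For a particular two-neuron network, Ashwin and Ceni conjecture that their estimates of the index under random min-max inputs converge to the values for an extremal periodic input. We do not decide that conjecture. Theorem 3.2 and Corollary 2.7 do show that periodic inputs cannot predict the number of stable responses to random inputs in general tanh networks: the two numbers can be infinity and one.

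Several questions remain. Our genericity is topological, and we make no claim that the amplitudes with property (c) have positive Lebesgue measure. We have not determined whether, for generic pairs, the countable exceptional set contains futures that are not eventually periodic. Finally, the networks come from an approximation argument, and it would be useful to know how few neurons suffice.
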